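# Mean-Field Variational Bayesian Neural Networks Pay log(Width) per Neuron under Every Symmetric Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in a wide Bayesian neural network can return a posterior that ignores the data. The known proofs assume a Gaussian prior, which leaves open how much a better prior would help. We answer this for all priors that treat the neurons symmetrically. Take a hidden layer of width $K$ whose incoming and outgoing weights are independent under the approximate posterior, and let $k\le K^{o(1)}$ be the KL divergence to the prior. We prove that all but an average of $(1+o(1))(k+1)/\log K$ neurons can be reconnected at random, with vanishing effect on the predictive distribution in total variation. This holds for every depth and activation, needs no moment or scaling assumption, and has the optimal constant. For odd activations, it follows that $o(\log K)$ nats buy no signal under any symmetric prior, and that the best attainable evidence lower bound of a single-layer network charges $\log K$ nats per neuron. The proof rests on a structure theorem for the product of two independent random permutations.

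## 1 Introduction

As a Bayesian neural network (BNN) with the usual Gaussian prior grows wider, its exact posterior approaches that of a Gaussian process (Neal, 1996; Hron et al., 2020). Its mean-field approximation does not. Coker, Pan and Doshi-Velez (2021) proved that, with one hidden layer of erf units, the optimal variational predictive mean tends to zero on every dataset. Coker et al. (2022) extended this to the whole predictive distribution, at any depth and for any odd Lipschitz activation.

The first of these papers attributes the failure jointly to the variational family, the prior and the divergence. Of the three, the prior is the one a modeler is most free to change, and sparse and heavy-tailed priors are often used for over-parameterized variational networks (Ghosh et al., 2018; Bai et al., 2020). The collapse proofs do not apply to them, because they use the Gaussian KL divergence as an $L^2$ penalty on the variational means. Kurle et al. (2022) suggested a cause that is not specific to Gaussians, namely the invariances of the likelihood, and worked this out for a linear model.

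In this paper we prove that symmetry and factorization suffice to cause the collapse, and we find their exact cost. Under any symmetric prior, a factorized posterior spends at least about $\log K$ nats on each neuron whose outgoing weights it matches to its incoming weights. All other neurons might as well be connected at random (Theorem 1). The collapse therefore persists under every such prior (Theorem 2). A change of prior can reduce the price of a neuron to $\log K$, as the spike-and-slab prior does, and no further (Theorem 3).

## 2 Background

**Bayesian neural networks.** Fix one hidden layer, of width $K$ and with activation $\psi$, in a network of any depth. Write the parameters as $\theta=(X,Y,Z)$. Row $j$ of the matrix $X$ holds the incoming weights and bias of neuron $j$, row $j$ of $Y$ holds its outgoing weights, and $Z$ holds everything else. Let $f=f_{X,Y,Z}$ be the function the network computes. The basic example is

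$$f(x)=\sum_{j=1}^K v_j\,\psi(w_j^\top x+b_j),\qquad X_j=(w_j,b_j),\quad Y_j=v_j. \tag{1}$$

**Variational inference.** Let $p$ be the prior and $\ell(f)\ge0$ the negative log likelihood, up to a constant. Maximizing the evidence lower bound (ELBO) means minimizing

$$\mathrm{Loss}(q)=\mathbb E_q\,\ell(f)+\mathrm{KL}(q\|p).$$

We call $q$ *factorized* if $X$ and $Y$ are independent given $Z$. This includes every mean-field distribution, whatever the shape of its factors. It also includes distributions with arbitrary dependence inside each weight matrix and independence between matrices.

**Symmetric priors.** We treat two cases together.

- In the *unsigned case*, $\psi$ is arbitrary and $G$ is the group of even $K\times K$ permutation matrices.
- In the *signed case*, $\psi$ is odd and $G$ also contains the flips of an even number of signs, together with all products of these elements.

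In both cases

$$f_{gX,\,gY,\,Z}=f_{X,Y,Z}\qquad\text{for all }g\in G. \tag{2}$$

We call $p$ *symmetric* if it is invariant under $(X,Y,Z)\mapsto(gX,g'Y,Z)$ for all $g,g'\in G$. Independent weights that are identically distributed within each layer qualify, provided in the signed case that their laws are symmetric about zero. So do mixtures of such priors over layer-wide or global scales. The prior may depend on $K$ in any way, and even on the data.

**Rewiring.** For $S\subseteq[K]$, let $G_S$ be the subgroup of $G$ that fixes all coordinates outside $S$. To *rewire the network outside* $J\subseteq[K]$ is to replace $Y$ by $uY$, with $u$ uniform on $G_{J^c}$. The neurons in $J$ keep their outgoing weights. The others exchange theirs at random, with random signs in the signed case.

## 3 Main result

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $p$ be symmetric, let $q$ be factorized, and let $k=\mathrm{KL}(q\|p)<\infty$. Let $m\ge2$ be an integer with $m^{25}<K$. Then there is a random set $J\subseteq[K]$, jointly distributed with $\theta\sim q$ and of size at most $K/2$, such that*

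$$\mathbb E|J|\le\frac{k+1}{\log K-25\log m},$$

*and the network $\tilde f$ obtained by rewiring outside $J$ satisfies*

$$d_{\mathrm{TV}}\big(\mathrm{law}(f),\mathrm{law}(\tilde f)\big)\le\frac{k+C_0}{m}.$$

If $k\le K^{o(1)}$, take $m=\lceil(k+2)\log K\rceil$. The error then vanishes and $\mathbb E|J|\le(1+o(1))(k+1)/\log K$. Section 4 shows that the constant $1$ is optimal. The proof uses nothing about $f$ except (2), so the "neurons" may also be convolutional channels, attention heads or the components of a latent factor model.

For intuition, suppose the data call for one particular feature with one particular output weight. The exact posterior can place this pair in any of the $K$ slots. Two independent factors cannot agree on a random slot, so they must settle on one in advance, and naming it costs $\log K$. The difficulty is that $q$ has many other options. It can spread small changes over all neurons, divide the cost of naming a slot between the two factors, or impose parity-like constraints on many neurons at once. Theorem 1 says that none of these is cheaper.

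The Appendix has the full proof, which takes three steps.

- **Step 1: reduce to two permutations.** Condition on the unordered rows of $X$ and of $Y$. Their orderings are independent elements $\sigma,\tau$ of $G$, whose expected total KL divergence from uniform is at most $k$. The network depends only on $\sigma\tau^{-1}$. The prior plays no further part.
- **Step 2: rewire all but polynomially many neurons.** Fourier analysis on $G$ and Markov's inequality for polynomials show that a small random block can be rewired. That block then lets us rewire the other neurons one at a time, until at most $m^{11}$ remain.
- **Step 3: count the rest.** A second-moment computation shows that a remaining connection is undetectable unless its two endpoints can be guessed with probability about $1/K$. A blind guess succeeds with probability about $1/K^2$, so each detectable connection costs $\log K$.

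The first consequence is a collapse theorem with no condition on the prior beyond symmetry.

**Theorem 2.** *Apply the signed case to the last hidden layer of a network with scalar output and no output bias. Let $p$ be symmetric, $q$ factorized and $k=\mathrm{KL}(q\|p)$. There is an*

$$\varepsilon=(1+o(1))\,\frac{k+1}{\log K},$$

*where the $o(1)$ term depends only on $K$, such that for every input $x$:*

1. *$|\mathbb E_q\,\varphi(f(x))|\le\varepsilon$ for every odd nondecreasing $\varphi:\mathbb R\to[-1,1]$;*
2. *$(\mathbb E_qf(x))^2\le\varepsilon\,\mathbb E_qf(x)^2$ whenever the right side is finite.*

*If $K$ is even, then also $d_{\mathrm{TV}}(\mathrm{law}(f),\mathrm{law}(-f))\le\varepsilon$.*

To apply this to an ELBO maximizer we use the comparison argument of Coker, Pan and Doshi-Velez. If some member of the variational family has bounded loss as $K\to\infty$, then $k$ is bounded at the optimum. Under a logistic likelihood, every predictive probability then tends to $1/2$. Under a Gaussian likelihood, the predictive mean tends to zero at each training input, and at every other input where the second moment stays bounded.

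The second consequence optimizes the ELBO over all symmetric priors and factorized families at once.

**Theorem 3.** *Consider the network (1) in the signed case. Let $\ell\ge0$ be a finite convex function of the outputs at the training inputs. Let $\ell_r$ be its infimum over networks with $r$ neurons, so that $\ell_0=\ell(0)$.*

1. *There is an absolute constant $C$ such that, for every symmetric $p$ and factorized $q$,*
$$\mathrm{Loss}(q)\ \ge\ \min_{0\le r\le K}\Big\{\ell_r+r\big(\log K-C\log(2+\ell_0)\big)\Big\}-2 .$$
2. *Fix a dataset, a Gaussian likelihood, an odd Lipschitz $\psi$ and $\lambda>0$. Then*
$$\lim_{K\to\infty}\ \inf_{p,\,q}\Big\{\mathbb E_q\ell+\frac{\lambda}{\log K}\mathrm{KL}(q\|p)\Big\}=\min_{r\ge0}\{\ell_r+\lambda r\},$$
*where the infimum is over symmetric $p$ and factorized $q$. The limit is attained with fully factorized $q$ and the data-independent product prior*
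$$(w_j,b_j)\sim\mathcal N(0,I),\qquad v_j\sim(1-\tfrac1K)\delta_0+\tfrac1K\mathcal N(0,1). \tag{3}$$

At its best, then, the wide mean-field objective has the value of best-subset selection over neurons.

## 4 Examples

**The constant is optimal.** In (1), take scalar inputs, no biases, and an odd $\psi$ with $\psi(1)\neq0$. Under $p$, let the $w_j$ be uniform signs, and let $v$ be uniform among vectors with exactly $r$ nonzero entries, each $\pm1$. Let $q$ be $p$ conditioned on $v_j=w_j=1$ for $j\le r$. For fixed $r$ we have $k=r\log K+O(1)$, and $f(1)=r\psi(1)$ surely. If $J$ misses one of the first $r$ neurons, signed rewiring changes this value with probability at least $1/2$. A total variation error of $\delta$ therefore requires $\mathbb E|J|\ge(1-2\delta)r$.

**Priors without moments.** Take a bounded odd $\psi$, a Gaussian likelihood and a fixed dataset. Let $v_j=K^{-1/\alpha}\xi_j$, where the $\xi_j$ are i.i.d. symmetric with $\mathbb P(|\xi_j|>t)=O(t^{-\alpha})$ and $0<\alpha<2$. The prior itself may have infinite loss. However, conditioning each $v_j$ on $|v_j|\le1$ costs $O(1)$ nats in total and makes $\sum_j\mathbb Ev_j^2=O(1)$. The optimum of any factorized family containing this distribution collapses in the sense of Theorem 2.

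**Mixtures.** Suppose $q$ is a mixture of $M$ factorized distributions. Append the mixture index to $Z$, and make it independent of $\theta$ under the prior, with the same marginal law. This adds the mutual information between the index and $\theta$ to the KL divergence. Theorems 1 and 2 thus hold with $k+\log M$ in place of $k$, and keeping $r$ neurons at bounded KL takes $K^{r-o(1)}$ components.

This many suffice. Under the prior (3), average the distribution built in Section A.4 over the $\binom Kr$ placements of its active neurons. The components have disjoint supports, so the KL divergence drops by $\log\binom Kr$ and becomes $O(1)$. In particular, the penalty $\lambda r$ in Theorem 3 is due entirely to factorization.

**Breaking the symmetry.** Coker, Pan and Doshi-Velez observe that random features models do not collapse. Theorem 1 identifies the hypothesis they escape: once the features are drawn and frozen, the prior on $X$ is a point mass and is no longer symmetric. Sign symmetry is likewise needed in Theorem 2. If the prior fixes every $v_j=1$ in (1), the exact posterior is itself factorized.

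**Other activations.** The unsigned case covers ReLU. Suppose the depth is fixed, all hidden layers have width $K$ and a symmetric prior, $q$ is independent across layers, and $k=o(\log K)$. Then $J$ is empty with probability $1-o(1)$. Rewiring a whole layer preserves factorization and cannot increase the KL divergence, so we may repeat the argument layer by layer. All hidden layers can therefore be scrambled at once with vanishing effect on the predictions.

When the input layer is Gaussian, a separate and simpler argument says more.

**Proposition 4.** *Take a fully connected network of fixed depth and width $K$, with Lipschitz $\psi$. Under $p$, let all parameters be independent and those of the input layer standard Gaussian. Let the other weights have arbitrary laws with mean zero and variance at most $V/K$, for a fixed $V$. Let $q=q_{\rm in}\otimes q_{\rm rest}$ with $k=o(\log K)$. Then $q$ and $p_{\rm in}\otimes q_{\rm rest}$ can be coupled so that their outputs at each fixed input differ by $o(1)$ in probability.*

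The predictive law under $p_{\rm in}\otimes q_{\rm rest}$ is invariant under orthogonal transformations of the input. It cannot, for example, tell $x$ from $-x$.

## 5 Discussion

Trippe and Turner (2018) observed *over-pruning*, in which a variational network leaves most of its units unused. Zhang and Randrianarisoa (2026) prove an exact version for single-layer linear networks with Gaussian priors, where the optimum has at most one active neuron. Theorem 1 gives a version for nonlinear networks of any depth under any symmetric prior, and it does not require $q$ to be optimal. The neurons outside $J$ need not be silent, but the way they are connected is irrelevant to the predictions.

The cost of *symmetry* is often estimated by counting equivalent modes and assuming that the approximation covers one of them (MacKay, 1992). Kurle et al. (2022) and Gelberg et al. (2024) study the ELBO gap between an approximation and its symmetrization. Theorem 3 is a lower bound over all factorized distributions, with no assumption that the posterior has separated modes.

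For *cold posteriors* (Wenzel et al., 2020) and related KL reweighting, Zhang and Randrianarisoa find that the KL weight must fall to order $K^{-1/2}$ before the mean of their Gaussian linear model responds. Theorem 3 shows that the best symmetric prior moves the critical weight to order $1/\log K$.

The proof belongs to the study of *mixing in groups*. Lemma 1 combines the dimension argument of Gowers (2008) and Babai, Nikolov and Pyber (2008) with the polynomial method of Nisan and Szegedy (1994). Lemma 2 is related to Eberhard's (2016) use of entropy and randomly rearranged inner products. The partition in Lemma 4 is the density-restoring partition of Göös, Pitassi and Watson (2017), and the form of our conclusion is modeled on Göös et al. (2016). Keevash, Lifshitz and Minzer (2022) and Keevash and Lifshitz (2023) prove product mixing in alternating groups for sets that do not concentrate on cosets of pointwise stabilizers. The latter paper allows larger entropy deficits than we do. What we add is a total variation description of the product with no such hypothesis, with signs allowed, and with the optimal number of fixed points.

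The results have limits. We have not optimized the exponent $25$, and the bounds should be read asymptotically. They say nothing when $k$ is comparable to $K$, as can happen when Gaussian factors are fitted to a non-Gaussian prior. Theorem 3 concerns one hidden layer and odd activations. Finally, $\log K$ is a modest price at practical widths, so the theorems also support the use of sparse priors. Removing that price requires either an asymmetric prior or dependence between a neuron's incoming and outgoing weights.

# Supplementary material

## A Proofs

### A.1 Lemmas

Throughout, $C$ denotes an absolute constant, $U$ is the uniform distribution on $G$, and $(n)_t=n(n-1)\cdots(n-t+1)$. Put $c=1$ in the unsigned case and $c=2$ in the signed case. For $g\in G$ write $g(j)=ge_j$ and $g_T=(g(j))_{j\in T}$. The *index* of $\pm e_i$ is $i$. We use two facts about $G$.

**(G1)** If $|S|\ge5$, then $G_S$ has no nontrivial one-dimensional representation. Indeed, the alternating group equals its commutator subgroup, and each flip of two signs is the commutator of another such flip with a 3-cycle.

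**(G2)** If $g\sim U$ and $|T|=t\le K-2$, then $g_T$ is uniform on the $c^t(K)_t$ tuples with distinct indices. Two spare coordinates absorb both parity constraints.

In this subsection, $m\ge2$, $K>m^{25}$ and $s=\lfloor K/m^5\rfloor$, so that $K/s\le2m^5$. The random elements $\sigma,\tau\in G$ are independent and satisfy

$$\Delta:=\mathrm{KL}(\mathrm{law}(\sigma)\|U)+\mathrm{KL}(\mathrm{law}(\tau)\|U)\le m.$$

For a possibly random set $T\subseteq[K]$, let $\mu_T$ be the law of $\sigma u\tau^{-1}$, where $u$ is uniform on $G_{T^c}$ given everything else. Equivalently, $\mu_T$ is the law of a uniform element of the random coset

$$\{\pi\in G:\ \pi\tau(j)=\sigma(j)\text{ for all }j\in T\}.$$

Thus $\mu_{[K]}$ is the law of $\sigma\tau^{-1}$. The distance $\|\cdot\|_1$ between laws is twice their total variation distance.

**Lemma 1.** *If $B$ is a uniformly random $s$-subset of $[K]$, independent of $(\sigma,\tau)$, then $\|\mu_{[K]}-\mathbb E_B\,\mu_{B^c}\|_1\le C/m$.*

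*Proof.* Let $r=m^5$ and fix disjoint $s$-sets $B_1,\dots,B_r$. It suffices to bound $\|\mu_{[K]}-r^{-1}\sum_i\mu_{B_i^c}\|_1$ and then average over the choice of the sets. In this proof, densities and norms are taken with respect to $U$.

Let $a$ and $b$ be the densities of $\sigma$ and $\tau^{-1}$. Put $a'=a\mathbf 1\{a\le e^{m^2}\}$, and define $b'$ likewise. Since $\mathbb E_U[a\log_+a]\le\Delta+1/e\le2m$, we have $\|a-a'\|_1\le2/m$. Also $\|a'\|_2^2\le e^{m^2}$. The same bounds hold for $b$.

For $z\in\{0,1\}^r$, let $\nu_z$ be the density of the uniform distribution on $\prod_{i:z_i=1}G_{B_i}$, and set $F_z=a'*\nu_z*b'$. Then $\|F_z\|_1\le1$. Moreover $F_0$ and $F_{e_i}$ are within $4/m$ of the densities of $\mu_{[K]}$ and $\mu_{B_i^c}$. At an irreducible unitary representation $\rho$ of dimension $d_\rho$,

$$\hat F_z(\rho)=\hat a'(\rho)\Big(\prod_{i:z_i=1}P_i\Big)\hat b'(\rho),$$

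where $P_i$ is the orthogonal projection onto the vectors fixed by $G_{B_i}$. Split $F_z=F_z^{\rm lo}+F_z^{\rm hi}$ according to whether $d_\rho\le R:=m^2e^{2m^2}$. Both parts are real. By Parseval's identity,

$$\|F_z^{\rm hi}\|_2^2\le\sum_{d_\rho>R}d_\rho\|\hat a'(\rho)\|_{\rm HS}^2\|\hat b'(\rho)\|_{\rm HS}^2\le\frac{\|a'\|_2^2\|b'\|_2^2}{R}\le\frac1{m^2}.$$

Hence $\|F_z^{\rm hi}\|_1\le1/m$ and $\|F_z^{\rm lo}\|_1\le2$.

Now suppose $d_\rho\le R$. The restriction of $\rho$ to $G_{B_1}\times\dots\times G_{B_r}$ is a direct sum of tensor products of irreducible representations. By (G1), each nontrivial factor has dimension at least $2$. In each summand, the set $I$ of nontrivial factors therefore has size at most $\log_2R\le4m^2=:d$. On that summand, $\prod_{i:z_i=1}P_i$ is the scalar $\prod_{i\in I}(1-z_i)$. So $F_z^{\rm lo}$ is a multilinear polynomial in $z$ of degree at most $d$.

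Fix $\phi:G\to[-1,1]$ and put $Q(t)=\mathbb E\langle F_z^{\rm lo},\phi\rangle$, where the $z_i$ are independent Bernoulli$(t)$ variables. Then $Q$ is a polynomial of degree at most $d$, and $|Q|\le2$ on $[0,1]$. Markov's polynomial inequality, $\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|$, gives

$$\Big|\sum_{i=1}^r\langle F^{\rm lo}_{e_i}-F^{\rm lo}_0,\phi\rangle\Big|=|Q'(0)|\le4d^2 .$$

Thus $\|F_0^{\rm lo}-r^{-1}\sum_iF_{e_i}^{\rm lo}\|_1\le4d^2/r=64/m$. Restoring the high parts and undoing the truncation adds at most $10/m$. ∎

The next two lemmas need some notation. For a fixed set $T$ and $j\notin T$, let $a$ now denote the conditional law of $\sigma(j)$ given $\sigma_T$. It is a probability vector on the $M=c(K-|T|)$ values whose indices are not used by $\sigma_T$. Define $b$ in the same way from $\tau$. Norms of such vectors use counting measure. With $\zeta=16/s$, set

$$\kappa_j(T)=\mathbb E\big[\mathrm{KL}(a\|\mathrm{unif})+\mathrm{KL}(b\|\mathrm{unif})\big],\qquad
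\alpha_j(T)=\mathbb E\big[\|(a-\zeta)_+\|_1+\|(b-\zeta)_+\|_1\big].$$

By the conditional Jensen inequality, $\alpha_j(T)$ is nondecreasing in $T$. By (G2) and the chain rule, any ordering $j_1,j_2,\dots$ of $[K]$ satisfies

$$\sum_{t=0}^{K-3}\kappa_{j_{t+1}}(\{j_1,\dots,j_t\})\le\Delta. \tag{4}$$

**Lemma 2.** *If $n:=K-|T|\ge s/2$ and $j\notin T$, then $\alpha_j(T)\le\kappa_j(T)$ and*

$$\|\mu_{T\cup\{j\}}-\mu_T\|_1\le\frac{48\sqrt K}{s}\,\kappa_j(T)+6\,\alpha_j(T)\sqrt{\kappa_j(T)}.$$

*Proof.* Condition on $(\sigma_T,\tau_T)$. Write $D_a=\mathrm{KL}(a\|\mathrm{unif})$, $w_a=\|(a-\zeta)_+\|_1$ and $\bar a=a-1/M$. Split $\bar a$ into two vectors with zero sum,

$$a^{\rm h}=(a-\zeta)_+-w_a/M,\qquad a^{\rm l}=\bar a-a^{\rm h}.$$

We have $D_a=\sum_x\Phi(a(x))$, where $\Phi(t)=t\log(Mt)-t+1/M\ge0$. Since $M\zeta\ge8>e^2$, we have $\Phi(t)\ge t$ for $t\ge\zeta$. So $w_a\le D_a$. The same holds for $b$, which proves the first claim.

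The function $\Phi$ vanishes to first order at $1/M$, satisfies $\Phi''\ge1/\zeta$ on $(0,\zeta]$, and increases beyond $\zeta$. Hence $(\min(t,\zeta)-1/M)^2\le2\zeta\Phi(t)$. The vector $a^{\rm l}$ is the centered version of $\min(a,\zeta)-1/M$, and $2w_a\le\|\bar a\|_1$. Using Pinsker's inequality for the last bound, we get

$$\|a^{\rm l}\|_2^2\le2\zeta D_a,\quad\|a^{\rm h}\|_1\le2w_a,\quad\|a^{\rm l}\|_1\le2\|\bar a\|_1,\quad\|\bar a\|_1\le\sqrt{2D_a}, \tag{5}$$

and likewise for $b$.

Under the conditioning, $\mu_T$ becomes the law of a uniform element $\pi$ of a fixed coset. By independence of $\sigma$ and $\tau$, the conditional version of $\mu_{T\cup\{j\}}$ has relative density

$$M\sum_ya(\pi y)b(y)=1+\Gamma(\bar a,\bar b),\qquad\text{where }\Gamma(\xi,\eta):=M\sum_y\xi(\pi y)\eta(y).$$

Each $\pi y$ is uniform on $M$ values, so $\mathbb E_\pi|\Gamma(\xi,\eta)|\le\|\xi\|_1\|\eta\|_1$. If $\xi$ and $\eta$ have zero sum, then also

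$$\mathbb E_\pi\Big(\sum_y\xi(\pi y)\eta(y)\Big)^2\le\frac{\|\xi\|_2^2\|\eta\|_2^2}{n-1}.$$

To see this, note that by (G2) second moments are the same as for a uniform bijection, with independent uniform signs in the signed case. In the unsigned case the bound is the usual variance formula for a permutation statistic. In the signed case, split $\xi$ and $\eta$ into parts that are even and odd under $y\mapsto-y$. The even parts obey the same formula, the odd parts obey it with denominator $n$, and the two contributions are uncorrelated. Since $M\le2n$, it follows that $\mathbb E_\pi|\Gamma(\xi,\eta)|\le3\sqrt K\|\xi\|_2\|\eta\|_2$.

Now write $\Gamma(\bar a,\bar b)=\Gamma(a^{\rm l},b^{\rm l})+\Gamma(a^{\rm h},\bar b)+\Gamma(a^{\rm l},b^{\rm h})$. Apply the $L^2$ bound to the first term and the $L^1$ bound to the other two. By (5),

$$\mathbb E_\pi|\Gamma(\bar a,\bar b)|\le3\sqrt K\,\zeta\,(D_a+D_b)+2w_a\sqrt{2D_b}+4w_b\sqrt{2D_a}.$$

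Finally, average over $(\sigma_T,\tau_T)$. The last two expectations factor, because $a$ and $b$ are independent. Jensen's inequality and $4\sqrt2\le6$ complete the proof. ∎

**Lemma 3.** *For each $s$-set $B$ there is a deterministic set $H(B)\subseteq B^c$ with $\|\mu_{B^c}-\mu_{H(B)}\|_1\le C/m$. These sets satisfy $\mathbb P_B(|H(B)|>m^{11})\le4/m$ for uniformly random $B$.*

*Proof.* Define

$$H(B)=\{j\in B^c:\ \alpha_j(B^c\setminus\{j\})>m^{-4}\}.$$

Pass from $H(B)$ to $B^c$ by adding one element at a time. When $j$ is added to the current set $T$, monotonicity gives $\alpha_j(T)\le m^{-4}$. Together with $\alpha_j(T)\le\kappa_j(T)$, this gives $\alpha_j(T)\le m^{-2}\sqrt{\kappa_j(T)}$. By Lemma 2 and (4),

$$\|\mu_{B^c}-\mu_{H(B)}\|_1\le\Big(\frac{48\sqrt K}{s}+\frac6{m^2}\Big)m\le\frac{96m^6}{\sqrt K}+\frac6m\le\frac Cm .$$

Let $\bar\alpha_t$ be the average of $\alpha_j(T)$ over all pairs with $|T|=t$ and $j\notin T$. It is nondecreasing in $t$. There are at least $s/2$ integers $t$ with $K-s-1\le t\le K-s/2$. By Lemma 2, and by (4) for a random ordering, the sum of $\bar\alpha_t$ over these integers is at most $m$. Hence $\bar\alpha_{K-s-1}\le2m/s$, and

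$$\mathbb E_B|H(B)|\le m^4K\,\bar\alpha_{K-s-1}\le4m^{10}.$$

Markov's inequality gives the second claim. ∎

**Lemma 4.** *Let $H$ be a deterministic set with $|H|\le h:=m^{11}$. There is a set $J\subseteq H$, determined by $(\sigma_H,\tau_H)$, such that*

$$\mathbb E|J|\,\log(K/m^{25})\le\Delta+1,\qquad\|\mu_H-\mu_J\|_1\le C/m .$$

*Proof.* Put $W_j=(\sigma(j),\tau(j))$ and $\gamma=1/(Km^{24})$. We partition the support $R_1$ of $W_H$ as follows. Given a nonempty remainder $R_i$, choose an inclusion-maximal $J_i\subseteq H$ for which some value $w_i$ satisfies

$$\mathbb P(W_{J_i}=w_i\mid R_i)\ge\gamma^{|J_i|}.$$

The empty set qualifies, so such a set exists. Let $E_i=R_i\cap\{W_{J_i}=w_i\}$ and $R_{i+1}=R_i\setminus E_i$. Set $J=J_i$ on $E_i$. By maximality,

$$\mathbb P(W_F=w\mid E_i)\le\gamma^{|F|}\qquad\text{for all }F\subseteq H\setminus J_i\text{ and all }w. \tag{6}$$

*The size of $J$.* We have $\mathbb P(E_i)\ge\mathbb P(R_i)\gamma^{|J_i|}$. By (G2), $(U\otimes U)(E_i)\le(K-h)^{-2|J_i|}$. The data processing inequality gives

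$$\Delta\ge\sum_i\mathbb P(E_i)\log\frac{\mathbb P(E_i)}{(U\otimes U)(E_i)}\ge\mathbb E|J|\log\big(\gamma(K-h)^2\big)+\sum_i\mathbb P(E_i)\log\mathbb P(R_i).$$

The last sum is an upper Riemann sum for $\int_0^1\log t\,dt=-1$. Also $\gamma(K-h)^2\ge K/m^{25}$. This proves the first claim.

*The distance.* Condition on $E_i$, and put $n=K-|J_i|$ and $t=|H\setminus J_i|$. Then $\mu_J$ becomes the uniform law on a fixed coset. The law $\mu_H$ becomes a mixture of uniform laws on sub-cosets, each defined by the $t$ further constraints $\pi\tau(j)=\sigma(j)$, $j\in H\setminus J_i$. Each sub-coset has relative measure $1/(c^t(n)_t)$.

Take two conditionally independent copies $W,W'$, and let $o$ be the number of these constraints that they share. Their sub-cosets are either disjoint or, by (G2), meet in relative measure $1/(c^{2t-o}(n)_{2t-o})$. The $\chi^2$ divergence of the mixture from the uniform law therefore satisfies

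$$1+\chi^2\le\mathbb E\,\frac{c^o(n)_t^2}{(n)_{2t-o}}\le\Big(1-\frac{2t}{n}\Big)^{-2t}\mathbb E(2K)^o\le e^{16h^2/K}\,\mathbb E(1+2K)^o .$$

Given $W'$, at most $2h$ values of $W_j$ produce a constraint that $W'$ also imposes. The factor $2$ accounts for negating both endpoints. Expand $(1+2K)^o$ as a sum over subsets of the shared constraints, and apply (6):

$$\mathbb E(1+2K)^o\le\sum_{F\subseteq H\setminus J_i}(2K)^{|F|}(2h\gamma)^{|F|}\le e^{4Kh^2\gamma}=e^{4/m^2}.$$

Since $16h^2/K\le8/m^2$, we obtain $\chi^2\le e^{12/m^2}-1\le C/m^2$. The conditional $L^1$ distance is at most $\sqrt{\chi^2}$. Averaging over $i$ finishes the proof. ∎

### A.2 Proof of Theorem 1

**Step 1: reduce to two permutations.** Draw $\theta=(X,Y,Z)\sim q$ and, independently, $(\sigma,\tau)\sim U\otimes U$. Let

$$\omega=(X_0,Y_0,Z)=(\sigma X,\tau Y,Z).$$

The map $(\theta,\sigma,\tau)\mapsto(\omega,\sigma,\tau)$ is a bijection. It preserves $p\otimes U\otimes U$, because $p$ is symmetric. The chain rule gives

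$$k=\mathrm{KL}\big(\mathrm{law}(\omega,\sigma,\tau)\,\|\,p\otimes U\otimes U\big)\ge\mathbb E\,\Delta(\omega),$$

where $\Delta(\omega)=\mathrm{KL}(\mathrm{law}(\sigma,\tau\mid\omega)\,\|\,U\otimes U)$.

Since $q$ is factorized, $(X,\sigma)$ and $(Y,\tau)$ are independent given $Z$. Hence $\sigma$ and $\tau$ are independent given $\omega$, and $\Delta(\omega)$ is the quantity $\Delta$ of Section A.1 for their conditional laws. By (2), every $u\in G$ satisfies

$$f_{X,\,uY,\,Z}=f_{X_0,\ \sigma u\tau^{-1}Y_0,\ Z}. \tag{7}$$

**Step 2: rewire all but polynomially many neurons.** Work conditionally on $\omega$. If $\Delta(\omega)>m$, set $J=\emptyset$. This has probability at most $k/m$. Otherwise, draw an independent uniform $s$-set $B$. Lemmas 1 and 3 give

$$\|\mu_{[K]}-\mathbb E_B\,\mu_{H(B)}\|_1\le C/m.$$

If $|H(B)|>m^{11}$, which has conditional probability at most $4/m$, again set $J=\emptyset$.

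**Step 3: count the rest.** In the remaining case, let $J$ be given by Lemma 4 with $H=H(B)$. All choices are among finitely many options, so a fixed tie-breaking rule makes $J$ measurable. We always have $|J|\le m^{11}\le K/2$, and

$$\mathbb E|J|\,\log(K/m^{25})\le\mathbb E\,\Delta(\omega)+1\le k+1 .$$

Whenever $\Delta(\omega)\le m$, we have $\|\mu_{[K]}-\mu_J\|_1\le C/m$. By (7), the conditional laws of $f$ and $\tilde f$ are the images of $\mu_{[K]}$ and $\mu_J$ under the same map. Averaging over $\omega$ bounds their total variation distance by $(k+C_0)/m$. ∎

### A.3 Proof of Theorem 2

The claims are trivial if $\varepsilon\ge1$, so we may assume $K$ is large. Apply Theorem 1 with $m=\lceil\log^2K\rceil$, and put $\delta=(k+C_0)/m$. Then

$$\varepsilon':=\mathbb P(J\ne\emptyset)+2\delta+K^{-1/2}\le(1+o(1))\frac{k+1}{\log K},$$

uniformly in $k$. We prove the claims with $\varepsilon'$.

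Conditionally on $J=\emptyset$, the law of $\tilde f$ is unchanged if the output weights are multiplied by an independent sign vector $\xi$, uniform subject to $\prod_j\xi_j=1$. For even $K$ this includes the flip of all signs, which proves the total variation claim.

For claim 1, fix real numbers $t_1,\dots,t_K$ and let $F(\xi)=\varphi(\sum_j\xi_jt_j)$ on $\{\pm1\}^K$. In terms of Walsh coefficients, the average of $F$ over $\{\prod_j\xi_j=1\}$ is $\hat F(\emptyset)+\hat F([K])$. The first term is zero because $F$ is odd. Let $D_jF$ be half the difference of $F$ in coordinate $j$. It has constant sign because $\varphi$ is monotone. Hence, for every $j$,

$$|\hat F([K])|\le\mathbb E|D_jF|=|\hat F(\{j\})|.$$

Since $\sum_j\hat F(\{j\})^2\le1$, we get $|\hat F([K])|\le K^{-1/2}$. It follows that $|\mathbb E\varphi(\tilde f(x))|\le\mathbb P(J\neq\emptyset)+K^{-1/2}$. Passing from $\tilde f$ to $f$ adds at most $2\delta$.

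For claim 2, apply claim 1 to $\varphi(t)=\max(-1,\min(1,t/L))$ and use $(|t|-L)_+\le t^2/(4L)$. This gives

$$|\mathbb E_qf(x)|\le L\varepsilon'+\frac{\mathbb E_qf(x)^2}{4L}.$$

Minimizing over $L>0$ proves the claim. ∎

### A.4 Proof of Theorem 3

**Part 1.** If $k\ge\ell_0$, the bound follows from the term $r=0$. Assume $k<\ell_0$, and set

$$m=\lceil4(\ell_0+1)(\ell_0+C_0)\rceil,\qquad\Lambda=\log(K/m^{25})\ge\log K-C\log(2+\ell_0).$$

If $\Lambda\le0$, the bound follows from the term $r=K$, since $\ell\ge\ell_K$. Otherwise Theorem 1 applies, with an error $\delta$ satisfying $4\delta\ell_0\le1$.

Split $J^c$ into three sets $S_1,S_2,S_3$, possibly empty, whose sizes have the same parity. Let $g_0$ be the identity, and for $i=1,2,3$ let $g_i$ flip the signs on $J^c\setminus S_i$. Each $g_i$ lies in $G_{J^c}$. So the network $f^{(i)}$ with output weights $g_iuY$ has the same law as $\tilde f$. Each neuron outside $J$ is flipped by exactly two of the four elements. The average of the four networks therefore uses only the neurons in $J$, and convexity gives

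$$\tfrac14\sum_{i=0}^3\ell(f^{(i)})\ge\ell_{|J|}.$$

Let $P$ and $\tilde P$ be the laws of $f$ and $\tilde f$, and let $w=d(P\wedge\tilde P)/d\tilde P\in[0,1]$. Then $\mathbb E[1-w(\tilde f)]\le\delta$. Using $\ell\ge0$ and $\ell_r\le\ell_0$,

$$\mathbb E_q\ell\ge\tfrac14\sum_i\mathbb E\big[w(f^{(i)})\,\ell(f^{(i)})\big]\ge\mathbb E\big[\ell_{|J|}\min_iw(f^{(i)})\big]\ge\mathbb E\,\ell_{|J|}-4\delta\ell_0 .$$

Adding $k\ge\Lambda\,\mathbb E|J|-1$ gives $\mathrm{Loss}(q)\ge\mathbb E[\ell_{|J|}+\Lambda|J|]-2$, which proves Part 1.

**Part 2.** For the lower bound, apply Part 1 to the loss $\beta\ell$ with $\beta=(\log K)/\lambda$, and divide by $\beta$. The correction $\log(2+\beta\ell_0)$ is $o(\log K)$.

For the upper bound, fix a network $f^*$ with $r$ neurons and a number $\eta>0$. Use the prior (3). For $j\le r$, give the parameters of neuron $j$ independent Gaussian laws with variance $\eta^2$, centered at those of $f^*$. For $j>r$, set $v_j=0$ and leave $(w_j,b_j)$ at the prior.

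Each of the first $r$ neurons contributes $\log K+O(1)$ to the KL divergence. The others contribute $-(K-r)\log(1-1/K)\le2$ in total. The expected loss does not depend on $K$, and it tends to $\ell(f^*)$ as $\eta\to0$. Let $K\to\infty$ and then $\eta\to0$, and take the infimum over $f^*$ and $r$. ∎

### A.5 Proof of Proposition 4

Talagrand's (1996) inequality states that $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$ for every law $\nu$, where $W_2$ is the Wasserstein distance. So there is a coupling $\Pi$ of input layers $X\sim q_{\rm in}$ and $X'\sim p_{\rm in}$ with $\mathbb E\|X-X'\|_F^2\le2k$. Let $f$ and $f'$ be the networks that use these input layers and share all other parameters.

First draw the shared parameters from $p_{\rm rest}$. At a fixed input $x$, the mean squared difference of the first-layer pre-activations, averaged over neurons, is at most $2k(1+\|x\|^2)/K$. Each later layer multiplies this bound by at most $V\,\mathrm{Lip}(\psi)^2$, because its weights are independent and centered. By Chebyshev's inequality, the event $E=\{|f(x)-f'(x)|>K^{-1/4}\}$ has probability $O((k+1)/\sqrt K)$ under $\Pi\otimes p_{\rm rest}$.

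Any two laws satisfy $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$. Apply this with $Q=\Pi\otimes q_{\rm rest}$ and $P=\Pi\otimes p_{\rm rest}$, whose KL divergence is at most $k$. It gives $Q(E)=O((k+1)/\log K)\to0$. ∎
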